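# Smooth Pasting and Verification under Volatility Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a function assembled from classical solutions of the Hamilton-Jacobi-Bellman (HJB) equation is the value of a stopping problem under volatility ambiguity. Couanau's verification theorem treats one geometric G-Brownian motion and a candidate that is $C^1$ everywhere and $C^2$ off a finite set. We allow Lipschitz dynamics in any dimension, possibly degenerate. Under a growth bound, it is enough that a continuous candidate has the right terminal value, is differentiable in the diffusing variables, and agrees at each point with one of countably many smooth functions satisfying the equation at that point. Nothing is assumed about the sets along which the pieces meet. These conditions are also necessary when the noise is nondegenerate and the payoff is a finite maximum of smooth functions.

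If the pieces do not extend smoothly across an interface, its regularity matters. Consider moduli $\omega$ with $\omega(s)/\sqrt s$ nondecreasing and $\omega(s)/s$ nonincreasing. In Couanau's model, smooth pasting suffices across all curves of modulus $\omega$, for all continuous payoffs of power growth, if and only if $\int_0^1\omega(s)s^{-3/2}ds<\infty$. In particular, any amount of ambiguity makes it fail across some $\frac12$-Hölder curve, which cannot happen with a known constant volatility.

Keywords: Optimal stopping; Ambiguity; Smooth pasting; Real options

JEL Codes: C61, D81, G31

## 1 Introduction

Real option problems are usually solved by guessing. One solves the HJB equation where waiting seems optimal, uses the payoff elsewhere, and joins the pieces by value matching and smooth pasting. A verification theorem then certifies the guess.

Couanau (n.d., Theorem 2) gives such a theorem for a decision maker who knows only an interval for the volatility of a geometric Brownian motion. The candidate must be continuously differentiable in time and space, and twice differentiable outside a finite set. With an expiry date or several assets, this is much more than the guess provides. The pieces meet along an unknown curve or surface. Smooth pasting says nothing about the regularity of that surface, or about the time derivative and second derivatives near it. The usual single-prior theorems need information of this kind too.

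Our first result is that none of this information is needed, provided the candidate agrees at each point with one of countably many smooth pieces that satisfies the equation there. In a typical application the piece used on the exercise boundary is the payoff. The exercise region may then be any closed set, and its boundary may have positive measure. The theorem holds in every dimension. It allows ambiguous drifts and correlations, degenerate noise, and state variables that are running integrals. For nondegenerate noise and payoffs that are finite maxima of smooth functions, it has a converse: the textbook free-boundary problem has exactly one solution within our growth class, the value function.

Our second result concerns pieces that are smooth only on their own side of an interface. We find the exact modulus of continuity of the interface for which smooth pasting remains sufficient. Here ambiguity changes the answer. With a known volatility, every $\frac12$-Hölder curve is harmless. With an ambiguous volatility, a Dini condition is needed, however narrow the interval.

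Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The appendices contain the tools and all proofs.

## 2 Related literature

For non-dominated priors, Nutz and Zhang (2015) and Bayraktar and Yao (2014) prove that the stopping game has a value and that the first contact time is optimal. Bayraktar and Huang (2013) identify the value of a Markovian controller-and-stopper game as the unique viscosity solution of an obstacle problem. To use this characterization on a guess, one must still prove the viscosity inequalities where its pieces meet. That is the problem we address.

With a single prior, the sufficiency of smooth pasting was studied by Brekke and Øksendal (1991). The version in Øksendal (2003, Theorem 10.4.1) assumes a Lipschitz boundary and locally bounded second derivatives. The change-of-variable formula of Peskir (2005) uses curves of bounded variation. That of Cai and De Angelis (2023) uses a $C^1$ function and monotonicity of the boundary. The approach of Krylov (1980) assumes Sobolev regularity across the boundary instead. Dong and Li (2026) show that, even in one dimension, the exponent needed in the underlying maximum principle tends to 2 as ellipticity degenerates. Theorem 1 assumes neither boundary regularity nor integrability of derivatives across the boundary.

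The closest work mathematically concerns Radó-type theorems. Král (1983) for harmonic functions, Juutinen and Lindqvist (2005) for quasilinear equations, and Takimoto (2007) for fully nonlinear equations remove one level set of a continuously differentiable solution. We borrow from Juutinen and Lindqvist the idea of translating a test function. Our version handles countably many pieces, concave kinks, and variables in which the candidate is only continuous.

The regularity needed for the converse comes from standard estimates; for related results see De Angelis and Peskir (2020) and Audrito and Kukuljan (2022). The positive half of Theorem 3 uses the barrier of the boundary point lemma (Lieberman, 1985; Apushkinskaya and Nazarov, 2022). That lemma is known to fail without a Dini condition, even for linear equations, but Proposition 1 shows that this alone does not make pasting fail. Our counterexample adds oscillations at successive scales, in the manner of Nash (1954), and depends on the nonlinearity. To our knowledge, Theorem 1 and the threshold in Theorem 3 are new.

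## 3 Optimal stopping under volatility ambiguity

The state $Z=(X,Y)$ takes values in $\mathbb R^n=\mathbb R^d\times\mathbb R^m$, with $m\ge0$, and follows

$$dX_s=b(s,Z_s,\theta_s)\,ds+\sigma(s,Z_s,\theta_s)\,dW_s,\qquad dY_s=a(s,Z_s)\,ds. \tag{1}$$

The scenario $\theta$ is a progressively measurable process with values in a compact metric space $\Theta$. The coefficients are continuous, and Lipschitz in $(s,z)$ uniformly in $\theta$. The set of priors $\mathcal P(t,z)$ consists of the laws of all solutions with $Z_t=z$, on arbitrary filtered probability spaces carrying a Brownian motion $W$. Let $\Gamma_t$ be the set of stopping times of the canonical process with values in $[t,T]$. The value function is

$$V(t,z)=\sup_{\tau\in\Gamma_t}\ \inf_{P\in\mathcal P(t,z)}\mathbb E^P[f(\tau,Z_\tau)]. \tag{2}$$

A function on $[0,T]\times\mathbb R^n$ is *moderate* if it is continuous and has polynomial growth. When $b$ and $\sigma$ are bounded, we also allow growth of order $e^{C|z|}$. The payoff $f$ is always assumed moderate.

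Couanau's model, which we call the *benchmark*, is the case $d=1$, $m=0$, $X=\log\pi$, with

$$\Theta=[\underline\sigma,\overline\sigma]\subset(0,\infty),\qquad \sigma=\theta,\qquad b=\mu-\theta^2/2 .$$

Moderate then means continuous and bounded by $C(\pi^C+\pi^{-C})$.

Let $Q=(0,T)\times\mathbb R^n$, with points $\xi=(t,x,y)$. A function is $C^{1,2}$ if it is $C^1$ and has continuous second derivatives in $x$. Put

$$L^\theta\varphi=\varphi_t+a\cdot\nabla_y\varphi+b\cdot\nabla_x\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D_x^2\varphi),\qquad \mathcal L\varphi=\min_{\theta\in\Theta}L^\theta\varphi .$$

The HJB equation is

$$\max\{f-v,\ \mathcal Lv\}=0. \tag{3}$$

### 3.1 Verification

A *candidate* is a moderate function $v\ge f$ with $v(T,\cdot)=f(T,\cdot)$. We consider two conditions.

**(M) Value matching.** There are countably many $C^{1,2}$ functions $g_j$, each defined on an open subset of $Q$, with the following property. For every $\xi\in Q$, some $g_j$ defined near $\xi$ satisfies $g_j(\xi)=v(\xi)$ and solves (3) at the point $\xi$.

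**(P) Smooth pasting.** At each point of $Q$ where $v>f$, the function $v$ is differentiable in $x$. At each point of $Q$ where $v=f$, it is *superdifferentiable* in $x$: for some $p\in\mathbb R^d$,

$$v(t,x+k,y)\le v(t,x,y)+p\cdot k+o(|k|).$$

Differentiability in $x$ implies (P). The condition also permits concave kinks in the exercise region, such as those of capped options.

**Theorem 1** *Let $v$ be a candidate satisfying (M) and (P). Then, for every $(t,z)$,*

$$v(t,z)=V(t,z)=\inf_{P\in\mathcal P(t,z)}\ \sup_{\tau\in\Gamma_t}\mathbb E^P[f(\tau,Z_\tau)],$$

*and $\tau^*=\inf\{s\ge t: v(s,Z_s)=f(s,Z_s)\}$ attains the supremum in (2).*

This contains Couanau's theorem for functions of power growth (integrability is left implicit there). Take $v$ itself as one piece, on the complement of the exceptional points. At an exceptional point $\xi$, take the constant function $v(\xi)$.

### 3.2 The free-boundary problem

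**Theorem 2** *Suppose that $m=0$, that $\sigma\sigma^\top$ is everywhere invertible, and that $f=\max(g_1,\dots,g_N)$ on $Q$ with $g_j\in C^{1,2}(Q)$. Then exactly one candidate $v$ has the following two properties, and it is $V$.*

- *On $Q\cap\{v>f\}$, $v$ is $C^{1,2}$ and $\mathcal Lv=0$.*
- *At each point of $Q\cap\{v=f\}$, the gradient $\nabla_xv$ exists, and for some $j$ we have $v=g_j$, $\nabla_xv=\nabla_xg_j$ and $\mathcal Lg_j\le0$ at that point.*

Uniqueness holds among all exercise regions, with no restriction on their shape.

### 3.3 Pasting across an interface

Condition (M) asks for a piece that is smooth on a full neighborhood of each point. We now ask along which surfaces this requirement can be dropped.

A *modulus* is a function $\omega:(0,1]\to(0,\infty)$ such that $\omega(s)/\sqrt s$ is nondecreasing and $\omega(s)/s$ is nonincreasing. An *$\omega$-interface* is a graph $\{x_i=\gamma(x',t,y)\}$ over an open set, where $x'$ denotes the other coordinates of $x$, such that locally

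$$|\gamma(x'+k,(t,y)+l)-\gamma(x',t,y)-p\cdot k|\le C\,\omega(|k|^2+|l|) \tag{4}$$

for some vectors $p=p(x',t,y)$ with $|p|\le C$. In the benchmark this is a curve $x=\gamma(t)$ with $|\gamma(t+l)-\gamma(t)|\le C\omega(|l|)$ locally.

**Theorem 3** *Let $\omega$ be a modulus, and consider the condition*

$$\int_0^1\frac{\omega(s)}{s^{3/2}}\,ds<\infty. \tag{5}$$

*(i) If (5) holds and $\sigma\sigma^\top$ is everywhere invertible, Theorem 1 remains true when (M) is required only outside a countable union of $\omega$-interfaces.*

*(ii) If (5) fails, then in every benchmark model with $\underline\sigma<\overline\sigma$ there are a moderate payoff $f$, a candidate $v$ and a single $\omega$-interface such that $v_x$ is bounded and continuous on $Q$, $v$ is $C^\infty$ and solves (3) off the interface, and $v\ne V$.*

For example, a modulus of order $\sqrt s\,|\log s|^{-c}$ near zero, with $c\ge0$, is admissible exactly when $c>1$. The candidate in (ii) is not asserted to be $C^1$ in time, so there is no conflict with Couanau's theorem.

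Part (ii) applies to $\omega(s)=\sqrt s$. The next result shows that ambiguity is what causes the failure.

**Proposition 1** *In the benchmark with $\underline\sigma=\overline\sigma$, let $v$ be a candidate with $v_x$ continuous on $Q$. If $v$ is $C^{1,2}$ and solves (3) off the graph of a $\frac12$-Hölder function of time, then $v=V$.*

## 4 Application: real option problems

### 4.1 Several projects and American options

Let $d\pi^i=\mu_i\pi^i\,dt+\pi^i\,dB^i$ for $i\le d$, where the covariance rate of $B$ ranges over a compact set of positive definite matrices. Consider the payoff

$$f=e^{-\rho t}\max_{j\le N}\,(c_j\cdot\pi-I_j),\qquad c_j\in\mathbb R^d,\quad I_j\in\mathbb R .$$

It describes a choice among $N$ projects. It also includes calls, puts, straddles, basket options and options on a maximum. In logarithmic coordinates, Theorem 2 reads as follows.

**Proposition 2** *The value is the only candidate that is a $C^{1,2}$ solution of $\mathcal Lv=0$ in the waiting region and has the following property. At each exercise point with $0<t<T$, it is differentiable in $\pi$, and some best project $j$ satisfies*

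$$\sum_i(\rho-\mu_i)c_{ji}\pi^i\ge\rho I_j .$$

The inequality says that the cash flow covers the interest on the cost. No convexity of the value is used, and the worst covariance matrix may vary with the state.

### 4.2 Infinite horizon

Couanau assumes that verification extends to $T=\infty$. It does under a transversality condition. Assign the payoff zero to $\tau=\infty$.

**Proposition 3** *Let $T=\infty$, with the assumptions on the coefficients holding on bounded time intervals. Let $v\ge f$ both be moderate on bounded time intervals, and let $v$ satisfy (M) and (P). The conclusions of Theorem 1 hold at every $(t,z)$ such that*

$$\lim_{S\to\infty}\ \sup_{P\in\mathcal P(t,z)}\mathbb E^P\Big[\sup_{s\ge S}(|f|+|v|)(s,Z_s)\Big]=0 .$$

In the benchmark this condition holds whenever $|f|+|v|\le Ce^{-\rho s}(1+\pi)$ and $\rho>\max(\mu,0)$. Indeed, $e^{-\mu s}\pi_s$ is a positive martingale, and its expected maximum over a unit interval is bounded uniformly in the interval and the prior. This covers the perpetual risk-neutral investment problem and the perpetual call.

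### 4.3 Discussion

Countability in (M) is essential, since the family of all constants matches every candidate.

Nor can "every $\xi$" be replaced by "almost every $\xi$". In the benchmark, let $F(x)$ be the integral from $0$ to $x$ of the Cantor distribution function, and take $v=f=F(x)-Mt$ with $M=\max|b|$. This function is $C^1$ and solves (3) classically off a closed null set. Starting from $x=0$, however, Jensen's inequality gives $\mathbb E^P[F(X_h)]\ge F(\mathbb E^P[X_h^+])\ge F(c\sqrt h)$ for small $h$ and every prior. Since $F(c\sqrt h)/h\to\infty$, waiting is strictly better than stopping.

## 5 Conclusion

Value matching with countably many smooth solutions, together with smooth pasting in the diffusing variables, verifies a candidate whatever the geometry of the exercise region. When the pieces are smooth only on either side of an interface, condition (5) is the exact requirement in the benchmark model.

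Two questions remain. We prove the converse only for nondegenerate noise and finite maxima of smooth payoffs. Also, the counterexample uses a payoff that is rough in time along the interface, and we do not know whether the same failure can occur inside the waiting region of a smooth payoff.

## A Viscosity inequalities and the set of priors

Let $\mathcal L^+=\max_\theta L^\theta$, and let $H$ denote either $\mathcal L$ or $\mathcal L^+$. For a continuous $u$ and a constant $c$, we write $Hu\le c$ *in an open set $U$* if $H\varphi(\xi)\le c$ whenever $\varphi$ is $C^{1,2}$ and $u-\varphi$ has a local minimum at $\xi\in U$. We write $\mathcal Lu\ge c$ for $\mathcal L^+(-u)\le-c$. These properties are local and are preserved by locally uniform limits.

For $0<\nu\le1$, let $Z^\nu$ solve (1) with the additional term $\sqrt{2\nu}\,dW'$, where $W'$ is an $n$-dimensional Brownian motion independent of $W$. Standard moment estimates give three facts, uniformly over $\nu$, scenarios and bounded sets of starting points. The laws of $Z$ and $Z^\nu$ are tight. The running maximum of the absolute value of a moderate function along either process is bounded in $L^2$. When both are driven by the same $\theta$ and $W$, $\mathbb E\sup_s|Z_s-Z^\nu_s|^2\le C\nu$.

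We also use four classical results.

**(F1)** (Krylov, 1980, Chapter 2.) Fix $\nu>0$ and a compact $D\subset Q$. Let $\vartheta$ be the first exit time of $(s,Z^\nu_s)$ from $D$ after a fixed time $t'$. Then $\mathbb E\int_{t'}^\vartheta|R(s,Z_s^\nu)|ds\le C\|R\|_{L^{n+1}(D)}$ for every Borel function $R$, with $C$ independent of the scenario.

**(F2)** (Perron's method and comparison; Crandall, Ishii and Lions, 1992.) If $f$ is smooth with compact support, there is a bounded candidate $v$ with $\mathcal Lv\le0$ in $Q$ and $\mathcal Lv\ge0$ in $Q\cap\{v>f\}$. The barriers are $f$ and $f+C(T-t)$.

The next two assume $m=0$ and $\sigma\sigma^\top$ invertible; see Krylov (1987) and Wang (1992).

**(F3)** (Evans-Krylov.) If $0\le\mathcal Lu\le0$ in an open set, then $u$ is $C^{1,2}$ there.

**(F4)** (Krylov-Safonov.) Suppose $w\ge0$ and $-C\le\mathcal Lw\le C$ near $(t_0,x_0)$. For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all small $r$,

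$$w\le C_\eta\big(w(t_0,x_0)+r^2\big)\quad\text{on }[t_0+\eta r^2,\,t_0+r^2]\times\overline B_r(x_0).$$

The next lemma is of a known type. We prove it for our set of priors by the regularization method of Święch (1996).

**Lemma 1** *Let $v\ge f$ be moderate, with $\mathcal Lv\le0$ in $Q$ and $\mathcal Lv\ge0$ in $Q\cap\{v>f\}$. Fix $(t,z)$ with $t<T$.*

*(a) For each $\varepsilon>0$, some prior $P$ satisfies $\mathbb E^P[v(\tau,Z_\tau)]\le v(t,z)+\varepsilon$ for all $\tau\in\Gamma_t$.*

*(b) Every prior satisfies $\mathbb E^P[v(\tau^*\wedge T,Z_{\tau^*\wedge T})]\ge v(t,z)$.*

*If $v$ is a candidate, the conclusions of Theorem 1 hold.*

**Proof.** *Step 1: smoothing.* Suppose $Hu\le0$ in an open set $U\subset Q$. Let $D\subset U$ be compact and $\varepsilon>0$. We claim that for each small $\nu$ there is a smooth $\psi$ such that, for all scenarios,

$$|\psi-u|\le\varepsilon\ \text{ on }D,\qquad \mathbb E\int_{t'}^{\vartheta}(H\psi+\nu\Delta_z\psi)^+(s,Z^\nu_s)\,ds\le\varepsilon. \tag{6}$$

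Take a compact neighborhood $D'\subset U$ of $D$, and set

$$u_\kappa(\xi)=\min_{\eta\in D'}\{u(\eta)+\tfrac\kappa2|\xi-\eta|^2\}.$$

This function is locally Lipschitz, and $D^2u_\kappa\le\kappa I$ in distributions. As $\kappa\to\infty$, uniformly for $\xi$ near $D$, we have $u_\kappa\to u$, the minimizers $\eta$ become interior to $D'$, and $\kappa|\xi-\eta|^2\to0$.

By Alexandrov's theorem, $u_\kappa$ has a second-order expansion at almost every $\xi$, with gradient $p=\kappa(\xi-\eta)$ and Hessian $A\le\kappa I$. For $\delta>0$, define a symmetric matrix $B$ by

$$k\cdot Bk=\max_l\{l\cdot(A-\delta I)l-\kappa|l-k|^2\}. \tag{7}$$

The maximizer $l$ is linear in $k$. Inserting it in the inequality $u(\eta+k)\ge u_\kappa(\xi+l)-\frac\kappa2|\xi+l-\eta-k|^2$ gives

$$u(\eta+k)\ge u(\eta)+p\cdot k+\tfrac12k\cdot Bk\quad\text{for small }k.$$

Apply $Hu\le0$ to this quadratic at $\eta$. In (7), take for $l$ and $k$ corresponding columns of $\sigma(\xi,\theta)$ and $\sigma(\eta,\theta)$, padded with zeros. Using the Lipschitz bounds and letting $\delta\to0$, we obtain $Hu_\kappa(\xi)\le C\kappa|\xi-\eta|^2$.

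Fix $\kappa$ so that, near $D$, $|u_\kappa-u|\le\varepsilon/2$ and $Hu_\kappa\le\varepsilon/(3T)$ almost everywhere. Let $\nu n\kappa\le\varepsilon/(3T)$. The mollifications $\psi_j$ of $u_\kappa$ satisfy $\Delta_z\psi_j\le n\kappa$. The functions $(H\psi_j-\varepsilon/(3T))^+$ are uniformly bounded on $D$ and tend to zero almost everywhere. By (F1), $\psi_j$ satisfies (6) for large $j$.

*Step 2: proof of (a).* Apply Step 1 with $u=v$, $H=\mathcal L$, $t'=t+\delta$ and $D=[t+\delta,T-\delta]\times\overline B_{1/\delta}$. Use a constant scenario until $t'$. Afterwards, at each date of a time grid, choose a Borel minimizer of $\theta\mapsto L^\theta\psi(s,Z_s^\nu)$ and hold it until the next date. Keep the scenario constant after $\vartheta$. By uniform continuity, a fine enough grid gives $\mathbb E\int_{t'}^\vartheta(L^{\theta_s}\psi-\mathcal L\psi)\,ds\le\varepsilon$.

For a stopping time $\tau$, put $\tau'=(\tau\vee t')\wedge\vartheta$. Itô's formula and (6) give

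$$\mathbb E[v(\tau',Z^\nu_{\tau'})]\le\mathbb E[v(t',Z^\nu_{t'})]+4\varepsilon .$$

Let $Z$ solve (1) with the same $\theta$ and $W$. Its law is a prior. By tightness and the moment estimates, the two expectations differ from $\mathbb E[v(\tau,Z_\tau)]$ and $v(t,z)$ by amounts that vanish as $\delta,\nu\to0$, uniformly in $\tau$ and the scenario. This proves (a).

*Step 3: proof of (b).* Fix a scenario and enlarge its probability space to carry an independent $W'$. Let $\tau_\delta$ be the first time at which $(v-f)(s,Z_s)\le\delta$, or $|Z_s|\ge1/\delta$, or $s=T-\delta$. Apply Step 1 with $u=-v$, $H=\mathcal L^+$, $t'=t+\delta$ and

$$D=\{(s,z'):\ t+\delta\le s\le T-\delta,\ |z'|\le2/\delta,\ (v-f)(s,z')\ge\delta/2\}.$$

Use Itô's formula between $t'$ and $(\tau_\delta\vee t')\wedge\vartheta$. As $\nu\to0$, the latter time equals $\tau_\delta\vee t'$ with probability tending to one. Letting $\nu\to0$ and then $\varepsilon\to0$ gives

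$$\mathbb E[v(\tau_\delta\vee t',Z_{\tau_\delta\vee t'})]\ge\mathbb E[v(t',Z_{t'})].$$

Since $\tau_\delta\uparrow\tau^*\wedge T$ as $\delta\downarrow0$, (b) follows.

Finally, let $v$ be a candidate. Then $\tau^*\le T$ and $v=f$ at $\tau^*$, so

$$v\le\inf_P\mathbb E^P[f(\tau^*,Z_{\tau^*})]\le V\le\inf_P\sup_\tau\mathbb E^P[f(\tau,Z_\tau)]\le v.\qquad\blacksquare$$

## B Proofs

### B.1 Lemma 2

**Lemma 2** *Let $u$ be continuous and superdifferentiable in $x$ on an open set $U\subset Q$. Let $g\in C^{1,2}(U)$, and let $E\subset U$ be relatively closed, with $u=g$ and $Hg\le0$ on $E$. If $Hu\le0$ in $U\setminus E$, then $Hu\le0$ in $U$.*

**Proof.** Put $w=u-g$. Suppose the conclusion fails at a point of $E$, which we take as the origin of coordinates. After subtracting a quartic from the test function, we have a closed ball $B\subset U$ centered at $0$, and a $C^{1,2}$ function $\varphi$ defined near $B$, such that

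$$\varphi(0)=w(0)=0,\qquad w\ge\varphi+|\xi|^4\quad\text{and}\quad H(g+\varphi)>0\quad\text{on }B.$$

*Step 1: the test function can be translated in $x$.* For $c\in\mathbb R^d$ and $\varepsilon>0$, set

$$\varphi_c(t,x,y)=\varphi(t,x-c,y),\qquad J_\varepsilon(c)=\min_B\,(w-\varepsilon|w|-\varphi_c).$$

Choose $\delta\in(0,1)$ so small that, for $|c|<\delta$ and $\varepsilon<\delta$, every minimizer is interior to $B$ and $H\big(g+\varphi_c/(1\pm\varepsilon)\big)>0$ on $B$.

Let $\xi_c$ be a minimizer. If $w(\xi_c)\ne0$, then $\xi_c\notin E$, and $u-g-\varphi_c/(1\pm\varepsilon)$ has a local minimum there for one choice of sign. This contradicts $Hu\le0$ in $U\setminus E$. Hence $w(\xi_c)=0$.

Let $p$ be a supergradient of $w$ in $x$ at $\xi_c$, and let $q=\nabla_x\varphi_c(\xi_c)$. The map $s\mapsto s-\varepsilon|s|$ is increasing and Lipschitz, so minimality gives

$$q\cdot k\le p\cdot k-\varepsilon|p\cdot k|\qquad\text{for all }k\in\mathbb R^d .$$

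Adding the inequalities for $k$ and $-k$ shows that $p=0$. Therefore $q=0$, and

$$J_\varepsilon(c')\le J_\varepsilon(c)+\varphi_c(\xi_c)-\varphi_{c'}(\xi_c)=J_\varepsilon(c)+o(|c'-c|).$$

The Lipschitz function $J_\varepsilon$ thus has zero gradient wherever it is differentiable, so it is constant on $\{|c|<\delta\}$. Letting $\varepsilon\to0$, we get $\min_B(w-\varphi_c)=\min_B(w-\varphi)=0$. That is,

$$w(t,x,y)\ge\varphi(t,x-c,y)\qquad\text{on }B,\ \text{ for all }|c|<\delta. \tag{8}$$

*Step 2: a first-order argument in $(t,y)$.* Evaluating (8) at the origin shows that $\varphi(0,\cdot,0)$ has a local maximum at $0$. Hence $\nabla_x\varphi(0)=0$ and $D_x^2\varphi(0)\le0$. Taking $c=x$ in (8) shows that $w\ge\ell$ near the origin, where $\ell(t,y)=\varphi(t,0,y)$.

The operator $\mathcal T=\partial_t+a\cdot\nabla_y$ does not depend on $\theta$. At the origin we therefore have

$$Hg+\mathcal T\ell=H(g+\ell)\ge H(g+\varphi)>0 .$$

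Since $Hg(0)\le0$, also $\mathcal T\ell(0)>0$. Choose $\varepsilon>0$ and a smaller closed ball $B'$, centered at $0$ and of radius $r$, on which

$$w\ge\ell,\qquad\mathcal T\ell>0,\qquad H(g-\varepsilon|\xi|^2)+\mathcal T\ell>0 .$$

For $\eta>0$, consider on $B'\cap\{\ell>0\}$ the function

$$\Phi=w-\ell+\varepsilon|\xi|^2+\eta/\ell .$$

It is at least $\varepsilon r^2$ on $\partial B'$, and it tends to infinity as $\ell\downarrow0$. Because $\mathcal T\ell(0)>0$, there are points with $\ell>0$ arbitrarily close to the origin. Choosing such a point first and $\eta$ second, we obtain $\inf\Phi<\varepsilon r^2$.

So $\Phi$ has an interior minimizer. At that point $w\ge\ell>0$, so the point is not in $E$. The inequality $Hu\le0$ then gives

$$0\ge H(g-\varepsilon|\xi|^2+\ell-\eta/\ell)=H(g-\varepsilon|\xi|^2)+(1+\eta/\ell^2)\,\mathcal T\ell>0,$$

a contradiction. ∎

### B.2 Theorem 1

**Proof.** Let $N$ be the set of points of $Q$ that have no neighborhood in which $\mathcal Lv\le0$. It is relatively closed, and $\mathcal Lv\le0$ in $Q\setminus N$.

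By (M), the sets $E_j=\{v=g_j,\ \mathcal Lg_j\le0\}$ cover $Q$. Each is a countable union of compact sets. If $N$ were nonempty, Baire's theorem would give an index $j$ and an open set $U$, contained in the domain of $g_j$, with $\emptyset\ne N\cap U\subset E_j$. By (P), $v$ is superdifferentiable in $x$ everywhere. Lemma 2 with $E=N\cap U$ would then give $\mathcal Lv\le0$ in $U$, which is impossible. Hence $\mathcal Lv\le0$ in $Q$.

At a point of $Q\cap\{v>f\}$, the piece given by (M) satisfies $\mathcal Lg_j=0$, that is, $\mathcal L^+(-g_j)=0$. On this open set $-v$ is differentiable in $x$. The same argument with $-v$, $-g_j$ and $H=\mathcal L^+$ gives $\mathcal Lv\ge0$ there. Lemma 1 concludes. ∎

### B.3 Theorem 2

**Proof.** A candidate with the two properties satisfies (P). It also satisfies (M), with the pieces $g_1,\dots,g_N$ and its own restriction to $Q\cap\{v>f\}$. By Theorem 1 it equals $V$. It remains to show that $V$ is a candidate with these properties.

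Approximate $f$ locally uniformly by smooth compactly supported functions $f_i$ with a common growth bound. By (F2) and Lemma 1, their values $V_i$ are continuous and satisfy the corresponding viscosity inequalities. Moreover,

$$|V_i-V|\le\sup_P\mathbb E^P\Big[\sup_s|f_i-f|(s,Z_s)\Big]\to0$$

locally uniformly. So $V$ is a candidate, $\mathcal LV\le0$ in $Q$, and $\mathcal LV\ge0$ in $Q\cap\{V>f\}$. The first property follows from (F3).

Let $V=f=g_j$ at $(t_0,x_0)\in Q$, and put $w=V-g_j\ge0$. Since $w$ has a minimum at this point, $\mathcal Lg_j(t_0,x_0)\le0$. A test function that touches $V$ from above at an exercise point also touches some $g_i$ from above. Hence $\mathcal LV\ge-C$ locally, and, after increasing $C$, we have $-C\le\mathcal Lw\le C$ near $(t_0,x_0)$.

Let $M(r)$ be the maximum of $w$ on $[t_0,t_0+r^2]\times\overline B_r(x_0)$. Choose $K\ge1$ with $L^\theta|x-x_1|^2\le K$ for all $\theta$, all $(t,x)$ near $(t_0,x_0)$ and all $x_1$ near $x_0$. Put $\eta=1/(32K)$ and $t_1=t_0+\eta r^2$. By (F4), $w\le C_\eta r^2$ on $[t_1,t_0+r^2]\times\overline B_r(x_0)$.

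For $|x_1-x_0|\le r/2$, consider on $[t_0,t_1]\times\overline B_{r/2}(x_1)$ the function

$$\psi=C_\eta r^2+(C+1)(t_1-t)+\frac{4M(r)}{r^2}\big(|x-x_1|^2+K(t_1-t)\big).$$

It satisfies $\mathcal L\psi<-C$, and it dominates $w$ at time $t_1$ and on the lateral boundary. The maximum principle gives $w\le\psi$. Evaluating at $x=x_1$ and combining with the bound after $t_1$, we find

$$M(r/2)\le C'r^2+M(r)/8 .$$

Iteration yields $M(r)=O(r^2)$. Thus $V(t_0,\cdot)$ is differentiable at $x_0$, with gradient $\nabla_xg_j(t_0,x_0)$. ∎

### B.4 Theorem 3(i)

**Proof.** An interface is a countable union of compact sets, so we may add the interfaces to the covering used in B.2. It then suffices to prove the following. If $u$ is continuous and superdifferentiable in $x$ near a point of an $\omega$-interface, and $Hu\le0$ off the interface, then $Hu\le0$ across it.

Write the interface as $\{x_1=\gamma\}$. Mollify $\gamma$ with an even kernel, at scale $r$ in $x'$ and scale $r^2$ in $(t,y)$, and call the result $\gamma_r$. This operation preserves affine functions of $x'$. Subtract the affine function in (4) and differentiate the kernel. With $\lambda(r)=\omega(r^2)/r^2$, this gives

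$$|\partial_r\gamma_r|\le Cr\lambda(r),\qquad|\nabla_{x'}\gamma_r|\le C,\qquad|\nabla_{t,y}\gamma_r|+|D^2_{r,x'}\gamma_r|\le C\lambda(r).$$

Condition (5) says that $\lambda$ is integrable at zero. Since $r\lambda(r)$ is nondecreasing, it tends to zero with $r$.

Near the interface and off it, the equation

$$x_1=\gamma_r+r\operatorname{sign}(x_1-\gamma)$$

therefore has a unique small solution $r=r(\xi)>0$. This solution is smooth and comparable to $|x_1-\gamma|$. Implicit differentiation gives

$$C^{-1}\le|\nabla_xr|\le C,\qquad|\nabla_{t,y}r|+|D_x^2r|\le C\lambda(r).$$

Define $\Psi(0)=0$ and $\Psi'(r)=\exp(K\int_0^r\lambda)$. Let $G=\Psi(r(\xi))$, extended by zero on the interface. By nondegeneracy and the bound $\lambda\ge\omega(1)>0$,

$$L^\theta G\ge\Psi'(r)\lambda(r)(cK-C)\ge0$$

off the interface, for all $\theta$, once $K$ is large. Also, $G$ is continuous and $G\ge c|x_1-\gamma|$.

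Suppose $u-\varphi$ has a local minimum at a point of the interface where $H\varphi>0$. We may assume that the minimum is strict. For small $\varepsilon>0$, the function $u-\varphi-\varepsilon G$ has a local minimum nearby. This minimum is not off the interface, because there $H(\varphi+\varepsilon G)\ge H\varphi>0$. If it is on the interface, then $u-\varphi$ increases by at least $c\varepsilon|k|$ when $x_1$ changes by a small $k$ of either sign. This contradicts superdifferentiability. ∎

### B.5 Theorem 3(ii)

**Proof.** Put

$$\alpha=\frac{2(\overline\sigma^2-\underline\sigma^2)}{\overline\sigma^2+\underline\sigma^2}\in(0,2),\qquad\mathcal Ku=u_{xx}+2u_t-\alpha|u_t| .$$

The operator $\mathcal K$ is positively homogeneous, and

$$\mathcal K(u+\tilde u)\le\mathcal Ku+\tilde u_{xx}+4|\tilde u_t|. \tag{9}$$

We start from $|x|$, which satisfies $\mathcal K|x|=0$ away from its kink. We repeatedly bend the line of the kink and reduce the size of the kink, keeping $\mathcal K\le0$ elsewhere. In the limit the kink disappears, although the function has barely moved.

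*Step 1: an oscillating profile.* In Steps 1 and 2, time and space are denoted by $s$ and $y$. For $y>0$, let

$$P(s,y)=e^{-y}\cos(s+y)+\delta R(s,y),$$

$$R(s,y)=\operatorname{Re}\Big[\tfrac13e^{-y+2i(s+y)}+Ae^{-\sqrt2y+i(2s+\sqrt2y)}\Big],$$

where the complex number $A$ is chosen so that $R_y(s,0)=0$ for all $s$. Direct computation gives

$$P_{yy}+2P_s=-\delta e^{-y}\cos(2(s+y)),\qquad|P_s|\ge e^{-y}\big(|\sin(s+y)|-C\delta\big).$$

If $|\sin(s+y)|\le\frac12$, then $\cos(2(s+y))\ge\frac12$, and so $\mathcal KP\le-\frac\delta2e^{-y}$. Otherwise $\mathcal KP\le e^{-y}(\delta-\frac\alpha2+C\alpha\delta)$. Because $\alpha>0$, we can fix $\delta>0$ so small that the first bound holds in both cases. This is the only place where ambiguity is used.

For $y<0$, put $P(s,y)=P(s+\pi,-y)$, where $\pi$ is the usual constant. Then

$$\mathcal KP\le-\tfrac\delta2e^{-|y|}\qquad(y\ne0).$$

The extension is odd in the first term of $P$ and even in $R$. Since $R_y(s,0)=0$, the function $S_0=P-\cos s\,\operatorname{sign}y$ is $C^1$ across $y=0$. It is smooth up to this line on each side.

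We modify $S_0$ using a small $\eta\in(0,1)$ and a large $L$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Let $S_1$ be the first-order Taylor polynomial of $S_0$ in $y$ at $y=0$. Define

$$S=\begin{cases}S_0+\chi(y/\eta)(S_1-S_0),&|y|\le\eta,\\ S_0,&\eta\le|y|\le L,\\ \chi(|y|-L)P-\cos s\,\operatorname{sign}y,&|y|\ge L.\end{cases}$$

This function is smooth and periodic in $s$. Since $S_1-S_0=O(y^2)$ and $\partial_y(S_1-S_0)=O(|y|)$, there is a constant $C_0>0$, independent of $\eta$ and $L$, such that

$$\mathcal K(S+\varsigma\cos s)\le\begin{cases}C_0,&|y|\le\eta,\ \ \varsigma=\pm1,\\-\frac\delta2e^{-|y|},&\eta\le|y|\le L,\ \ \varsigma=\operatorname{sign}y,\\C_0e^{-L},&L\le|y|\le L+1,\ \ \varsigma=\operatorname{sign}y.\end{cases} \tag{10}$$

*Step 2: reducing one kink.* Choose a smooth even function $q$ such that:

- $q\le\frac\delta8e^{-|y|}$ everywhere;
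- $q=-2C_0$ on $[0,\eta]$, and $q=-2C_0e^{-L}$ on $[L,L+1]$;
- $q$ is nondecreasing on $[L+1,\infty)$ and vanishes on $[L+2,\infty)$;
- $c:=\frac12\int_{\mathbb R}q>0$.

This is possible for small $\eta$ and large $L$: use a fixed positive bump inside $(1,2)$, and a negative part of mass $O(\eta+e^{-L})$. Fix these choices. Let $\varrho(y)=\frac12\int|y-y'|q(y')\,dy'$, so that $\varrho''=q$, and $\varrho=c|y|$ for $|y|\ge L+2$.

Fix $\varepsilon_*\in(0,\eta)$ with $c\varepsilon_*\le\frac12$. For $0<\varepsilon\le\varepsilon_*$, define

$$N_\varepsilon=\varrho+(1-c\varepsilon)S,\qquad U_\varepsilon=(1-c\varepsilon)\,|y+\varepsilon\cos s|+\varepsilon N_\varepsilon .$$

From now on, the constants $C$ and $c_1>0$ depend only on the objects already fixed. We record three properties.

(a) $N_\varepsilon$ is smooth, and its derivatives $\partial_s,\partial_y,\partial_{yy}$ are bounded by $C$. Moreover, $\big|U_\varepsilon-|y|\big|\le C\varepsilon$.

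(b) For $|y|\le L+1$ and $y\ne-\varepsilon\cos s$, we have $\mathcal KU_\varepsilon\le-c_1\varepsilon$. Indeed, with $\varsigma=\operatorname{sign}(y+\varepsilon\cos s)$,

$$\mathcal KU_\varepsilon=\varepsilon\big[q+(1-c\varepsilon)\,\mathcal K(S+\varsigma\cos s)\big],$$

and the claim follows from (10) and the choice of $q$.

(c) For $|y|\ge L+1$, we have $U_\varepsilon=|y|+\varepsilon\zeta(y)$ with $\zeta=\varrho-c|y|$. On this set $\zeta''=q\le0$, and $|\zeta'|\le|q|$ by the monotonicity of $q$. For $|y|\ge L+2$, $\zeta=0$.

*Step 3: the scales.* Let $\lambda(r)=\omega(r^2)/r^2$. This function is continuous and nonincreasing. Since (5) fails, it is not integrable at zero, and in particular it is unbounded.

Let $\Lambda\ge8$ and $r_0\in(0,1)$, both to be fixed later. Choose $r_j$ with $\lambda(r_j)=\Lambda^j\lambda(r_0)$, and put

$$\varepsilon_j=\varepsilon_*\,r_j\lambda(r_j)/\omega(1),\qquad\lambda_j=\varepsilon_j/r_j=\Lambda^j\lambda_0 .$$

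Because $r\lambda(r)$ is nondecreasing, $\varepsilon_{j+1}\le\varepsilon_j\le\varepsilon_*$. Hence $r_{j+1}\le r_j/\Lambda$. Also $\int_{r_{j+1}}^{r_j}\lambda\le\Lambda r_j\lambda(r_j)$, so

$$\sum_j\varepsilon_j=\infty. \tag{11}$$

*Step 4: iteration.* Start with $k_0=1$, $\gamma_0=0$ and $u_0=0$. At stage $j$, write $s=t/r_j^2$ and $y=(x-\gamma_j(t))/r_j$, and set

$$k_{j+1}=(1-c\varepsilon_j)k_j,\qquad\gamma_{j+1}=\gamma_j-\varepsilon_jr_j\cos s,\qquad u_{j+1}=u_j+k_j\varepsilon_jr_jN_{\varepsilon_j}(s,y).$$

Each $u_j$ is smooth. The functions $w_j=k_j|x-\gamma_j(t)|+u_j$ satisfy

$$w_{j+1}=u_j+k_jr_jU_{\varepsilon_j}(s,y). \tag{12}$$

We have $|\gamma_j'|\le\sum_{i<j}\lambda_i\le2\lambda_j/\Lambda$, and so $r_j|\gamma_j'|\le1$. By (a), the derivatives $\partial_t$ and $\partial_{xx}$ of $u_{j+1}-u_j$ are bounded by $Ck_j\lambda_j$. Since $k_i\le2^{j-i}k_j$ for $i<j$, summation gives

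$$k_j|\gamma_j'|+|\partial_tu_j|+|\partial_{xx}u_j|\le Ck_j\lambda_j/\Lambda. \tag{13}$$

We claim that $\mathcal Kw_j\le0$ off the graph of $\gamma_j$. This holds for $w_0=|x|$. Assume it for $j$, and take a point off the graph of $\gamma_{j+1}$.

If $|y|\le L+1$, then (9), (12), (13) and (b) give

$$\mathcal Kw_{j+1}\le k_j\lambda_j(-c_1+C/\Lambda).$$

We fix $\Lambda$ so that the right side is negative.

If $|y|>L+1$, then $w_{j+1}=w_j+k_j\varepsilon_jr_j\zeta(y)$. By (9), (c) and the induction hypothesis,

$$\mathcal Kw_{j+1}\le k_j\lambda_jq+4k_j\varepsilon_j|\gamma_j'|\,|q|\le k_j\lambda_j|q|\,(-1+8\varepsilon_j/\Lambda)\le0 .$$

This proves the claim.

*Step 5: the limit.* The curves $\gamma_j$ converge uniformly to a curve $\gamma$. If $r_{j+1}^2\le h\le r_j^2$, then

$$|\gamma(t+h)-\gamma(t)|\le h\sum_{i\le j}\lambda_i+2\sum_{i>j}\varepsilon_ir_i\le C\big(h\lambda(r_j)+\omega(r_{j+1}^2)\big)\le C\omega(h).$$

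By (a) and (12), $|w_{j+1}-w_j|\le Cr_j$. So $w_j$ converges uniformly to a continuous function $w$ with

$$\big|w(t,x)-|x|\big|\le Cr_0. \tag{14}$$

By (c), $w_{j+1}=w_j$ wherever $|x-\gamma_j(t)|\ge(L+2)r_j$. The sequence is therefore eventually constant near each point off the graph of $\gamma$. At such points $w$ is smooth and $\mathcal Kw\le0$.

By (11), $k_j\to0$, so $u_j\to w$ locally uniformly. Furthermore,

$$\sum_j\|\partial_xu_{j+1}-\partial_xu_j\|_\infty\le C\sum_jk_j\varepsilon_j=\frac Cc\sum_j(k_j-k_{j+1})=\frac Cc .$$

Thus $w_x$ exists everywhere, is continuous, and is bounded independently of $r_0$.

*Step 6: the stopping problem.* Let $c_*=2\underline\sigma^2\overline\sigma^2/(\underline\sigma^2+\overline\sigma^2)$. As $\theta$ ranges over $[\underline\sigma,\overline\sigma]$, the number $2c_*/\theta^2$ ranges over $[2-\alpha,2+\alpha]$. Choose $M\ge\max|b|\cdot\sup|w_x|$, independently of $r_0$, and set

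$$v(t,x)=f(t,x)=w(c_*t,x)-Mt .$$

The curve $x=\gamma(c_*t)$ is an $\omega$-interface. Off this curve,

$$L^\theta v\le\tfrac{\theta^2}2\Big(w_{xx}+\tfrac{2c_*}{\theta^2}w_t\Big).$$

The minimum of the bracket over $\theta$ is $\mathcal Kw\le0$. Hence $\mathcal Lv\le0$, and $v$ solves (3) off the curve.

Start at $(0,0)$ and stop at a deterministic time $h<T$. Under any prior, the martingale part $B$ of $X$ satisfies $\mathbb E[B_h^2]\ge\underline\sigma^2h$ and $\mathbb E[B_h^4]\le3\overline\sigma^4h^2$. Hölder's inequality gives $\mathbb E|B_h|\ge c_2\sqrt h$, with $c_2>0$ independent of the prior. By (14),

$$V(0,0)-v(0,0)\ge c_2\sqrt h-(M+\max|b|)h-2Cr_0 .$$

This is positive if we choose $h$ small and then $r_0$ small. ∎

### B.6 Proposition 1

**Proof.** Here $\mathcal L$ is linear with constant coefficients. Let $\gamma$ be the curve, and let $\gamma_\delta$ be its mollification at scale $\delta^2$. Then $|\gamma_\delta-\gamma|\le C\delta$ and $|\gamma_\delta'|\le C/\delta$.

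Choose $\chi\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and equal to $1$ on $[-C-1,C+1]$. Put $\chi_\delta=\chi((x-\gamma_\delta(t))/\delta)$, which equals $1$ near the curve. For $\varphi\in C_c^\infty(Q)$, the distribution $\mathcal Lv$ satisfies

$$\langle\mathcal Lv,\varphi\chi_\delta\rangle=-\iint v\varphi\,\partial_t\chi_\delta-\frac{\overline\sigma^2}{2}\iint v_x\varphi\,\partial_x\chi_\delta+O(\delta).$$

The second integral tends to zero, because $v_x\varphi$ is uniformly continuous, $\int\partial_x\chi_\delta\,dx=0$, and $\int|\partial_x\chi_\delta|\,dx$ is constant. Since $\partial_t\chi_\delta=-\gamma_\delta'\,\partial_x\chi_\delta$, integration by parts shows that the first integral equals

$$\iint\gamma_\delta'\,(v\varphi)_x\,\chi_\delta=\Big(\int\chi\Big)\int\delta\gamma_\delta'(t)\,(v\varphi)_x(t,\gamma(t))\,dt+o(1).$$

The functions $\delta\gamma_\delta'$ are uniformly bounded and tend to zero in distributions, so this also tends to zero.

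Thus $\langle\mathcal Lv,\varphi\rangle=\lim_\delta\langle\mathcal Lv,\varphi(1-\chi_\delta)\rangle$. It follows that, in distributions, $\mathcal Lv\le0$ on $Q$ and $\mathcal Lv=0$ on $Q\cap\{v>f\}$. Mollifications of $v$ satisfy these relations classically on smaller sets, so $v$ satisfies them in the viscosity sense. Lemma 1 applies. ∎

### B.7 Propositions 2 and 3

**Proof.** For Proposition 2, apply Theorem 2 with $g_j=e^{-\rho t}(c_j\cdot\pi-I_j)$. We have

$$\mathcal Lg_j=e^{-\rho t}\Big(\rho I_j-\sum_i(\rho-\mu_i)c_{ji}\pi^i\Big).$$

Since $v\ge g_j$, differentiability of $v$ at a point where $v=g_j$ forces the gradients to agree.

For Proposition 3, the argument of B.2 gives the viscosity inequalities, as it does not use the terminal condition. Put $\Delta_S=\sup_{s\ge S}(|f|+|v|)(s,Z_s)$. For every stopping time $\tau$,

$$f(\tau,Z_\tau)\le v(\tau\wedge S,Z_{\tau\wedge S})+2\Delta_S,\qquad f(\tau^*,Z_{\tau^*})\ge v(\tau^*\wedge S,Z_{\tau^*\wedge S})-2\Delta_S .$$

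Apply Lemma 1(a) and (b) on $[0,S]$, extending the scenario in (a) by a constant after $S$. Letting $\varepsilon\to0$ and $S\to\infty$ gives the chain of inequalities at the end of that lemma. ∎

## References

D. E. Apushkinskaya and A. I. Nazarov. The normal derivative lemma and surrounding issues. *Russian Mathematical Surveys*, 77:189–249, 2022.

A. Audrito and T. Kukuljan. Regularity theory for fully nonlinear parabolic obstacle problems. arXiv:2208.14791, 2022.

E. Bayraktar and Y.-J. Huang. On the multidimensional controller-and-stopper games. *SIAM Journal on Control and Optimization*, 51:1263–1297, 2013.

E. Bayraktar and S. Yao. On the robust optimal stopping problem. *SIAM Journal on Control and Optimization*, 52:3135–3175, 2014.

K. A. Brekke and B. Øksendal. The high contact principle as a sufficiency condition for optimal stopping. In *Stochastic Models and Option Values*. North-Holland, 1991.

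C. Cai and T. De Angelis. A change of variable formula with applications to multi-dimensional optimal stopping problems. *Stochastic Processes and their Applications*, 164:33–61, 2023.

Q. Couanau. Optimal stopping and real options under volatility ambiguity. Preliminary draft, n.d.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 27:1–67, 1992.

T. De Angelis and G. Peskir. Global $C^1$ regularity of the value function in optimal stopping problems. *Annals of Applied Probability*, 30:1007–1031, 2020.

H. Dong and Z. Li. On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle. arXiv:2609.25568, 2026.

P. Juutinen and P. Lindqvist. Removability of a level set for solutions of quasilinear equations. *Communications in Partial Differential Equations*, 30:305–321, 2005.

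J. Král. Some extension results concerning harmonic functions. *Journal of the London Mathematical Society*, 28:62–70, 1983.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

N. V. Krylov. *Nonlinear Elliptic and Parabolic Equations of the Second Order*. Reidel, 1987.

G. M. Lieberman. Regularized distance and its applications. *Pacific Journal of Mathematics*, 117:329–352, 1985.

J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

M. Nutz and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Annals of Applied Probability*, 25:2503–2534, 2015.

B. Øksendal. *Stochastic Differential Equations*. Springer, sixth edition, 2003.

G. Peskir. A change-of-variable formula with local time on curves. *Journal of Theoretical Probability*, 18:499–535, 2005.

A. Święch. Another approach to the existence of value functions of stochastic differential games. *Journal of Mathematical Analysis and Applications*, 204:884–897, 1996.

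K. Takimoto. Radó type removability result for fully nonlinear equations. *Differential and Integral Equations*, 20:939–960, 2007.

L. Wang. On the regularity theory of fully nonlinear parabolic equations I, II. *Communications on Pure and Applied Mathematics*, 45:27–76 and 141–178, 1992.
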